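# THE SHARP ENTROPY BOUND FOR EVERY DESIGN: QUASI-POLYNOMIAL TIME REGRESSION USING KNOWN DISCRETE SPIKE AND SLAB PRIORS

Claude

*Autonomous unpublished manuscript*

We study linear regression with Gaussian noise of known variance $\sigma^2$, when the coefficients are independent with known, finitely supported laws of total entropy at most $H$, where $H\ge1$. For every design matrix and every $\eta\in(0,1]$ we construct an estimator whose prediction risk under the prior is at most $(2+\eta)\sigma^2H$. The constant 2 cannot be lowered, even with unlimited computation. For fixed $\eta$, the cost is quasi-polynomial in the dimensions, the alphabet sizes and the signal-to-noise ratio. It is polynomial in these quantities when the signal variance is $O(\sigma^2H)$. A bound for Gaussian slabs follows by rounding. For Gaussian designs with an arbitrary unknown covariance matrix and discrete spike and slab priors, we further show that $(2+\eta)H$ observations suffice for exact variable selection in quasi-polynomial time. This last result requires a sample size that is at least polylogarithmic, and a contribution from each relevant covariate, given the others, that exceeds a constant multiple of the noise.

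**1. Introduction.** Our subject is the regression model

$$y=X\beta+\sigma\varepsilon, \tag{1.1}$$

where $X$ is an $n\times p$ matrix and $\varepsilon$ is a standard normal vector independent of $\beta$. A spike and slab prior makes the coefficients independent, sets each to zero with probability $1-\kappa$, and otherwise draws it from a slab distribution. Write $k=\kappa p$.

Yen [20] approximated the posterior mode under such a prior by a majorization-minimization scheme. The aim was a computable procedure that tolerates the correlations on which the lasso fails, and a sign consistency result was given without the Irrepresentable Condition. That analysis keeps eigenvalue conditions on $X$ and has $p$ growing more slowly than $n^{1/2}$.

The posterior itself needs no condition on $X$. Suppose that $\beta$ is discrete with entropy at most $H$, and let $V(t)$ be the Bayes risk for estimating $X\beta$ at noise variance $1/t$. The function $V$ is nonincreasing, and by Guo et al. [12] the mutual information between $\beta$ and $y$ equals $\frac12\int_0^{1/\sigma^2}V(t)\,dt$. Therefore

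$$\mathbb E\big|\mathbb E(X\beta\mid y)-X\beta\big|^2\le 2\sigma^2H \tag{1.2}$$

for every design. With a fixed finite slab and $\kappa\to0$, the entropy is $(1+o(1))k\log(p/k)$. However, the posterior mean is a sum over exponentially many models. The question is how much of (1.2) survives when this sum is out of reach and $X$ is arbitrary.

We show that all of it survives, up to an arbitrarily small change in the constant. For known $\sigma$ and any known, finitely supported product prior, the risk $(2+\eta)\sigma^2H$ with $H\ge1$ is attained in time quasi-polynomial in the problem size and the signal-to-noise ratio. The time is polynomial when the signal variance is $O(\sigma^2H)$, a range that contains the examples showing that 2 is optimal.

Having the sharp constant, with no additional logarithmic factor, matters in two ways. First, the bound remains informative when $k$ is proportional to $p$, since it improves on least squares as soon as $(2+\eta)H<\operatorname{rank}(X)$. Second, it leads to exact variable selection from $(2+\eta)H$ Gaussian observations with any unknown covariance, under a minimum signal condition and a polylogarithmic lower bound on $n$. For a fixed finite slab and small $\kappa$, this is the familiar sample size $2k\log(p/k)$ of $l_1$ methods with *independent* covariates.

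Section 2 fixes notation and Section 3 builds the estimator. Section 4 states the results, Section 5 compares them with earlier work, and Section 6 records their limitations. All proofs are in the appendices.

**2. Notation.** The $j$th column of $X$ is $x_j$, and $X_{-j}$ consists of the other columns. We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set, $\Pi_r$ for the projection onto the centered ball of radius $r$, and $S=\{j:\beta_j\ne0\}$. Shannon entropy, with natural logarithms, is denoted by $\operatorname{Ent}$. The letter $C$ stands for absolute constants and $C_\eta$ for constants depending only on $\eta$.

Cost is measured by the number of real arithmetic operations, comparisons, evaluations of elementary functions, and draws of uniform or normal variables.

**3. The method.**

3.1. *The prior.* We work with the following conditions.

ASSUMPTION 1. The value of $\sigma>0$ is known. The coefficients are independent, and $\beta_j$ has a known law with finite support $\mathcal A_j$. A number $H\ge\max\{1,\operatorname{Ent}(\beta)\}$ is given.

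ASSUMPTION 2. $\mathbb P(\beta_j=0)\ge1/2$ for every $j$.

Define

$$v=\sum_j|x_j|^2\operatorname{Var}(\beta_j),\qquad L=\Big\lceil\log_2\Big(2+\frac{v}{\sigma^2H}\Big)\Big\rceil,$$

$$Q=2+n+\sum_j\Big(|\mathcal A_j|+\frac{|x_j|\operatorname{diam}\mathcal A_j}{\sigma}\Big).$$

Note that $L\le C\log Q$. Both assumptions are in force for the rest of this section. Appendix B removes the second one from the risk bound.

The idea is to pass gradually from a large noise level to the true one. When the noise is reduced, the part of the estimation error that depends on the noise alone can be reduced in proportion. The remaining part is controlled, through the Efron–Stein inequality, by the changes in the error caused by resampling one coefficient. These changes can be listed without knowing $\beta$, because altering a coefficient shifts the data along a known column. Identifying the right entries of the list costs the entropy of $\beta$.

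3.2. *Tuning constants, states and rules.* Fix a positive integer $h$ and put

$$\alpha=1/h,\qquad K=(h+h^2)L,\qquad T=240h^2K,\qquad B=KT,\qquad \gamma=\frac{\alpha^2}{15B},$$

$$\rho=\sigma+(B+1)\sum_j|x_j|\operatorname{diam}\mathcal A_j,$$

$$M_*=\lceil32hp(\rho/\sigma)^4\rceil,\qquad J=\lceil112h^2Tp^2(\rho/\sigma)^2\rceil .$$

A *block* is a random vector $\xi\in\mathbb R^p$ with independent coordinates such that

$$\mathbb P(\xi_j=a)=\frac{\alpha^2}{B}\,\mathbb P(\beta_j=a)\qquad\text{for }a\ne0. \tag{3.1}$$

A *state* is a triple $(m,\delta,M)$ with $0\le m\le B$, $M\ge M_*$ and $\delta M\le\sigma^{-2}$. It describes the experiment

$$\theta=\beta+\xi^1+\cdots+\xi^m,\qquad Y_i=X\theta+\delta^{-1/2}\varepsilon_i,\quad i=1,\dots,M, \tag{3.2}$$

where the blocks $\xi^l$ and the standard normal vectors $\varepsilon_i$ are independent of each other and of $\beta$. In every state $|X\theta|\le\rho$. For $u\in\mathbb R^n$, we write $Y+u$ for the sequence $(Y_i+u)_i$.

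A *rule* is a sequence $g=(g_1,\dots,g_M)$ in which $g_i$ is an $\mathbb R^n$-valued function of $Y_1,\dots,Y_{i-1}$. It may also depend on *seeds*. These are random variables drawn once, independently of the experiment, and reused in every evaluation. A rule carries a *weight* $\omega$, equal to 1 unless stated otherwise, and its *error* is the sequence

$$F_i(\theta,\varepsilon)=\omega X\theta-g_i(Y).$$

Weights combine linearly when rules do.

3.3. *Three operations.* Each use of an operation draws new seeds.

*Smoothing.* Given a rule $g$ of weight $\omega$ in state $(m+1,\delta,M)$, draw blocks $\xi^{(1)},\dots,\xi^{(J)}$ and set

$$\operatorname{Smooth}(g)_i(Y)=\frac1J\sum_{l=1}^J\big\{g_i(Y+X\xi^{(l)})-\omega X\xi^{(l)}\big\}. \tag{3.3}$$

This is a rule of weight $\omega$ in state $(m,\delta,M)$.

*Correction.* Let $f$ and $g$ be rules in the same state, with weights 1 and $\omega$, and let $c>0$. Write $\pi_j$ for the law of $\theta_j$. For every $a$ in the support of $\pi_j$, define

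$$d_{jai}=\Pi_{4\rho}\Big(\sum_{a'}\pi_j(a')\big\{\omega(a-a')x_j-g_i(Y)+g_i(Y+(a'-a)x_j)\big\}\Big). \tag{3.4}$$

Start from $z_{ja0}=0$. For $i=1,\dots,M$, compute

$$\begin{aligned}
q_{jai}&=\frac{\pi_j(a)\exp(z_{ja,i-1})}{\sum_{a'}\pi_j(a')\exp(z_{ja',i-1})},\\
f_i^+&=\Pi_\rho\Big(f_i+c\sum_{j,a}q_{jai}d_{jai}\Big),\\
z_{jai}&=z_{ja,i-1}+\delta\, d_{jai}^T(Y_i-f_i^+)-\frac\delta2|d_{jai}|^2 .
\end{aligned} \tag{3.5}$$

Since $f_i^+$ uses only $Y_1,\dots,Y_{i-1}$, this defines a rule $f^+=\operatorname{Correct}(f,g,c)$ of weight 1 in the same state.

*Rescaling.* Let $g$ have weight 1 in state $(m,\delta,M)$, where $(1+\alpha)\delta M\le\sigma^{-2}$. Draw $J$ copies $(\theta^{(l)},Y^{(l)})$ of the experiment (3.2). Also draw $J$ arrays $\zeta^{(l)}$ of the same shape as $Y$, with independent centered normal entries of variance $\alpha/\{(1+\alpha)\delta\}$. Set

$$\operatorname{Rescale}(g)_i(Y)=\Pi_\rho\Big(\frac1J\sum_{l=1}^J\big\{g_i(Y+\zeta^{(l)})+X\theta^{(l)}-g_i(Y^{(l)})\big\}\Big). \tag{3.6}$$

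This is a rule in state $(m,(1+\alpha)\delta,M)$.

3.4. *The iteration scheme.* For $t=1,\dots,T$, let

$$w_t=\frac{2(T+1-t)}{T(T+1)},\qquad \omega_t=\sum_{s\le t}w_s,\qquad W_t=\sum_{s\ge t}w_s,$$

$$Z_t=\alpha+\omega_t,\qquad c_t=\frac{\alpha(1+\alpha)w_t}{W_t},$$

with $\omega_0=0$ and $Z_0=\alpha$. An *epoch* starts from a rule $f^0$ in state $(m,\delta,M)$ and from the zero rule $g^0$ of weight 0. For $t=1,\dots,T$, it forms

$$\begin{aligned}
\tilde f^{\,t}&=\operatorname{Correct}(f^{t-1},\,g^{t-1}/Z_t,\,c_t),\\
f^t&=\operatorname{Smooth}(\tilde f^{\,t}),\\
g^t&=\operatorname{Smooth}(g^{t-1}+w_t\tilde f^{\,t}).
\end{aligned} \tag{3.7}$$

The rule $g^t$ has weight $\omega_t$, and $\omega_T=1$. The epoch returns $\operatorname{Rescale}(g^T)$, which is in state $(m-T,(1+\alpha)\delta,M)$.

We begin with the constant rule $f_i=X\mathbb E\theta$, in the state given by

$$m=B,\qquad M=(h+1)^{h^2L}M_*,\qquad \delta M=\sigma^{-2}(1+\alpha)^{-hL-1},$$

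and run $K$ epochs in succession. After the first $hL$ of them, $\delta M=\sigma^{-2}/(1+\alpha)$.

Each of the remaining $h^2L$ epochs raises $\delta M$ to $\sigma^{-2}$. At its end we record the average of the last $M/(h+1)$ components of the rule as a *candidate*, together with the current state. We then delete those components, which returns $\delta M$ to $\sigma^{-2}/(1+\alpha)$. The lengths $M$ remain integers and are at least $M_*$.

Finally, choose a candidate $\bar f$ uniformly at random, and let $(m,\delta,M)$ be its state. Draw a sum $\Xi$ of $m$ blocks, and standard normal vectors $\zeta_1,\dots,\zeta_M$ with average $\bar\zeta$. The estimator of $X\beta$ is

$$\widehat\mu=\bar f(Y)-X\Xi,\qquad\text{where } Y_i=y+X\Xi+\sigma\sqrt M(\zeta_i-\bar\zeta). \tag{3.8}$$

Given $\theta=\beta+\Xi$, these $Y_i$ are independent normal vectors with mean $X\theta$ and covariance $M\sigma^2I=\delta^{-1}I$. Hence they follow (3.2).

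**4. Theoretical results.** Expectations and probabilities in this section are taken over the prior, the noise and the randomization.

THEOREM 4.1. *Let Assumption 1 hold and let $\eta\in(0,1]$. For every matrix $X$, one can compute in at most $Q^{CL^4\eta^{-12}}$ operations a randomized estimator $\widehat\mu$ such that*

$$\mathbb E|\widehat\mu-X\beta|^2\le(2+\eta)\sigma^2H. \tag{4.1}$$

For fixed $\eta$, the cost is always $\exp\{O(\log^5Q)\}$. It is polynomial in $Q$ when $v/(\sigma^2H)$ is bounded. This covers, for example, a fixed nondegenerate coefficient law with $|x_j|=O(\sigma)$ and $p\to\infty$. Projecting $\widehat\mu$ onto the column space of $X$ gives an estimator of the form $X\widehat\beta$ with no larger loss.

The next statement is classical [9]. It shows that the constant in (4.1) is optimal already in the polynomial time range.

PROPOSITION 4.1. *Let $0<c<2$. Suppose that each $\beta_j$ equals $1$ and $-1$ with probability $\kappa/2$ each, and is zero otherwise. Let $X=bI_p$ with $b^2=c\sigma^2\log(1/\kappa)$. As $\kappa\to0$, the Bayes risk is $(c+o(1))\sigma^2\operatorname{Ent}(\beta)$, uniformly in $p$.*

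Gaussian slabs, as used in [20], are handled by rounding.

COROLLARY 4.1. *Let the $\beta_j$ be independent, equal to zero with probability $1-\kappa$ and $\operatorname{Normal}(0,\sigma^2/\lambda)$ otherwise. Suppose that $\kappa,\lambda,\sigma$ are known and $k=\kappa p\ge1$. For $\eta\in(0,1]$, put $b=\lambda^{-1/2}\max_j|x_j|$ and $w=(2+kb)/\eta$. For every $X$, an estimator with*

$$\mathbb E|\widehat\mu-X\beta|^2\le(2+\eta)\sigma^2k\{\log(p/k)+C\log w\}$$

*can be computed in at most $(npw)^{C\eta^{-12}\log^4(2+b)}$ operations.*

With $|x_j|^2=n$ and the choice $\lambda=n^{-1/2}$ of [20], this risk is $O(\sigma^2k\log(np))$ on every design.

We now turn to variable selection. Suppose that the rows of $X$ are independent $\operatorname{Normal}(0,\Sigma)$ vectors, independent of $(\beta,\varepsilon)$. Let $\nu_j$ be the conditional variance of the $j$th covariate given all the others, and put

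$$Q_0=2+n+\sum_j\big(|\mathcal A_j|+\sigma^{-1}\operatorname{diam}\mathcal A_j\big).$$

THEOREM 4.2. *Let Assumptions 1 and 2 hold, and let $\eta\in(0,1]$. Suppose that $\max_j\Sigma_{jj}\le1$ and*

$$n\ge\max\{(2+\eta)H,\;C_\eta\log^3Q_0\}.$$

*There is a randomized procedure that does not use $\Sigma$, takes at most $\exp(C_\eta\log^5Q_0)$ operations, and with probability at least $1-1/Q_0$ returns a set $\widehat S$ satisfying*

$$\{j:\beta_j^2\nu_j\ge C\eta^{-3}\sigma^2\}\subseteq\widehat S\subseteq S. \tag{4.2}$$

Thus $\widehat S=S$ with this probability if every nonzero $a\in\mathcal A_j$ satisfies $a^2\nu_j\ge C\eta^{-3}\sigma^2$. The covariance matrix enters only through this signal condition.

**5. Connection with other approaches.** For worst-case coefficients there is evidence that efficient methods must lose on correlated designs. Zhang et al. [21] proved a conditional lower bound for estimators with sparse output. Kelner et al. [13] proved lower bounds for the preconditioned lasso, and in [14] gave low-degree evidence that about $k^2$ observations can be necessary. These results do not concern independent coefficients.

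Candès and Plan [5] showed that random supports and signs give the lasso a risk of order $\sigma^2k\log p$, under coherence and operator norm conditions. Kumar et al. [15] sample the spike and slab posterior efficiently for well-conditioned random designs.

The closest work is that of Chandrasekaran et al. [7], who treat an arbitrary design with a uniformly random support. For normalized signals, their polynomial time estimator has error per observation of order $\sigma k^2/\sqrt n$, up to logarithmic factors and with constant probability. They ask whether a fast rate is possible. Theorem 4.1 gives the rate $1/n$, linear dependence on $k$ and the optimal constant. Their result is not contained in ours, since they allow arbitrary coefficient values and their time is polynomial at every signal strength.

For $\Sigma=I$ and $k/p\to0$, noiseless $l_1$ minimization has its threshold at $n\sim2k\log(p/k)$ [10], and sign recovery by the lasso has its threshold at $2k\log(p-k)$ [19]. Bandeira et al. [3] give low-degree evidence, through an associated testing problem, that $2k\log(p/k)$ is a computational barrier for binary coefficients with $k=p^{o(1)}$. Theorem 4.2 reaches this sample size for every $\Sigma$, under its stated conditions and at quasi-polynomial cost.

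Our construction borrows several ideas. Its plan was suggested by the proof of the monotonicity of entropy by Artstein et al. [2], in which a variance inequality for functions of independent summands is integrated over noise levels. We use the decomposition of Efron and Stein [11], and Lemma A.1 is a variant of the maximal correlation bound of Dembo et al. [8]. The correction (3.5) is a potential-based forecaster of the kind studied in [6]. The weights in (3.7) play the role they have in accelerated gradient methods [18], and (3.8) uses data fission [16]. The polynomial in Appendix D is in the spirit of approximate inclusion-exclusion [17].

**6. Concluding remarks.** The results concern computational complexity, and the exponents are far too large for practical use. The estimator is neither the posterior mode nor a sparse fit. It matches the uniform bound (1.2), and it need not match the Bayes risk of a particular design. The guarantees are averages over a known product prior. We have not shown that (4.1) can be attained in polynomial time when $v/(\sigma^2H)$ is unbounded.

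## APPENDIX A: PROPERTIES OF THE THREE OPERATIONS

Assumptions 1 and 2 hold throughout this appendix. In state $(m,\delta,M)$, for sequences $F$ and $G$ of functions of $\theta$, $\varepsilon$ and the seeds, define

$$\langle F,G\rangle=\delta\sum_{i=1}^M\mathbb E\,F_i^TG_i,\qquad \|F\|^2=\langle F,F\rangle .$$

Let $E_j$ average over $\theta_j$, with $\varepsilon$, the seeds and the other coordinates held fixed. The $E_j$ are commuting orthogonal projections. Hence

$$N=\sum_{j=1}^p(I-E_j)$$

has eigenvalues in $\{0,\dots,p\}$. Let $F^{[\ell]}$ be the component of $F$ with eigenvalue $\ell$. Then $F^{[0]}$ is the average of $F$ over $\theta$, and

$$\|F-F^{[0]}\|^2\le\langle F,NF\rangle\le\Phi(F),\qquad\text{where }\Phi(F)=\langle F,(N+\gamma N^2)F\rangle. \tag{A.1}$$

For $F$ in state $(m+1,\delta,M)$, define $PF(\theta,\varepsilon)=\mathbb E_\xi F(\theta+\xi,\varepsilon)$, where $\xi$ is a block. This is a sequence in state $(m,\delta,M)$. Norms and components are always taken in the state to which the sequence belongs.

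LEMMA A.1. *Let $\alpha\in(0,1]$, let $B\ge1$ be an integer, and let $\gamma=\alpha^2/(15B)$. For $m\le B$ we have $\operatorname{Ent}(\theta)\le(1+4\alpha)\operatorname{Ent}(\beta)$. For $m<B$ we have*

$$\|(PF)^{[\ell]}\|\le(1+\gamma)^{-\ell}\|F^{[\ell]}\|. \tag{A.2}$$

*Proof of Lemma A.1.* Fix $j$ and write $\theta_j=\beta_j+V$, where $V$ is the contribution of the $m$ blocks. Let $\kappa_j=\mathbb P(\beta_j\ne0)$, which we may suppose positive, and let $H_0$ be the entropy of $\beta_j$ given $\beta_j\ne0$.

The number of nonzero summands in $V$ has mean at most $u=\alpha^2\kappa_j$. The geometric law maximizes entropy for a given mean, so this number has entropy at most

$$(1+u)\log(1+u)-u\log u\le u\{2+\log(1/u)\}.$$

It follows that

$$\operatorname{Ent}(V)\le\alpha^2\kappa_j\{H_0+\log(1/\kappa_j)\}+2\alpha^2\kappa_j\{1+\log(1/\alpha)\}\le\alpha^2\operatorname{Ent}(\beta_j)+2\alpha\kappa_j .$$

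Since $\operatorname{Ent}(\beta_j)\ge\kappa_j\log2$, the right-hand side is at most $4\alpha\operatorname{Ent}(\beta_j)$. Subadditivity of entropy gives the first claim.

For the second claim, take a real function $\phi$ and set $\psi(t)=\mathbb E\phi(t+\xi_j)$. Let

$$D=\mathbb E\{\phi(\theta_j+\xi_j)-\psi(\theta_j)\}^2=\operatorname{Var}\phi(\theta_j+\xi_j)-\operatorname{Var}\psi(\theta_j).$$

Apply the Efron–Stein inequality to $\psi(\theta_j)$ as a function of $\beta_j,\xi_j^1,\dots,\xi_j^m$. By Jensen's inequality and the exchangeability of the blocks, each $\xi^l_j$ contributes at most $D$. Given $V=t$, the contribution of $\beta_j$ is at most

$$\begin{aligned}
&\sum_{a\ne0}\mathbb P(\beta_j=a)\{\psi(t+a)-\psi(t)\}^2\\
&\quad\le2\sum_{a\ne0}\mathbb P(\beta_j=a)\Big[\{\phi(t+a)-\psi(t+a)\}^2+\{\phi(t+a)-\psi(t)\}^2\Big].
\end{aligned}$$

The two squares occur in $D$ on the disjoint events $\{\beta_j=a,\xi_j=0\}$ and $\{\beta_j=0,\xi_j=a\}$. By (3.1) and Assumption 2, each event has probability at least $\alpha^2\mathbb P(\beta_j=a)/(2B)$. Therefore

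$$\operatorname{Var}\psi(\theta_j)\le(m+4B\alpha^{-2})D\le D/(3\gamma),$$

and so $(1+\gamma)^2\operatorname{Var}\psi(\theta_j)\le\operatorname{Var}\phi(\theta_j+\xi_j)$.

Thus the one-coordinate operator $\phi\mapsto\psi$ fixes constants, and maps centered functions to centered functions with norm at most $(1+\gamma)^{-1}$. The operator $P$ is the tensor product of these operators, which proves (A.2). □

LEMMA A.2. *For $F$ and $G$ in state $(m+1,\delta,M)$,*

$$\Phi(P(F+G))\le\Phi(F)+2\langle G,NF\rangle+\frac2\gamma\big(\|G\|^2-\|PG\|^2\big).$$

*Proof of Lemma A.2.* Put $r_\ell=(1+\gamma\ell)^{-1}$. Then $\Phi(F)=\sum_\ell\ell r_\ell^{-1}\|F^{[\ell]}\|^2$. Since $(1+\gamma)^{-\ell}\le r_\ell$, inequality (A.2) gives

$$\Phi(P(F+G))\le\sum_\ell\ell r_\ell\|F^{[\ell]}+G^{[\ell]}\|^2,$$

$$\|G\|^2-\|PG\|^2\ge\sum_\ell(1-r_\ell^2)\|G^{[\ell]}\|^2.$$

For $0<r<1$ and vectors $a,b$ in a Hilbert space, maximizing over $a$ shows that

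$$r\|a+b\|^2-r^{-1}\|a\|^2-2\langle a,b\rangle\le\frac{2r}{1+r}\|b\|^2\le2r\|b\|^2 .$$

Apply this with $r=r_\ell$ for each $\ell\ge1$, multiply by $\ell$, and sum. The claim follows because $\ell r_\ell=(1-r_\ell)/\gamma\le(1-r_\ell^2)/\gamma$. □

We also need to account for the Monte Carlo averages. Put $\iota=16\rho^2/(\sigma^2J)$, so that

$$7Tp^2\iota\le\alpha^2. \tag{A.3}$$

If $g$ has error $F$, then $\operatorname{Smooth}(g)$ has error

$$\widehat PF(\theta,\varepsilon)=J^{-1}\sum_lF(\theta+\xi^{(l)},\varepsilon).$$

Suppose that $|F_i|\le2\rho\omega$ with $\omega\le1$. Then $\widehat PF$ obeys the same bound. The difference $\widehat PF-PF$ has mean zero over the new seeds, and its squared norm is at most $\omega^2\iota$. Since $N$ does not act on the seeds and $N+\gamma N^2\le2p^2I$, we obtain

$$\|\widehat PF\|^2\le\|PF\|^2+\omega^2\iota,\qquad \Phi(\widehat PF)\le\Phi(PF)+2p^2\iota. \tag{A.4}$$

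The next lemma is where the entropy enters. Let $H_*=(1+4\alpha)\operatorname{Ent}(\beta)+\alpha$.

LEMMA A.3. *Let $R$, $A$ and $R^+$ be the errors of $f$, $g$ and $\operatorname{Correct}(f,g,c)$. If $|A_i|\le2\rho$ for all $i$, then*

$$\|R^+\|^2+c\big\{2\langle R^+,NA\rangle-\langle A,NA\rangle\big\}\le\|R\|^2+2cH_* .$$

*Proof of Lemma A.3.* Put

$$u_i=\sum_{j,a}q_{jai}d_{jai},\qquad \Lambda_i=\sum_j\log\sum_a\pi_j(a)\exp(z_{jai}).$$

Since $|X\theta|\le\rho$, the defining property of the projection gives $(X\theta-f_i^+)^T(f_i+cu_i-f_i^+)\le0$. Hence

$$c\,u_i^TR_i^+\le(R_i-R_i^+)^TR_i^+\le\tfrac12\big(|R_i|^2-|R_i^+|^2\big). \tag{A.5}$$

Condition on $\theta$, the seeds and $\varepsilon_1,\dots,\varepsilon_{i-1}$. This fixes $q_{jai}$, $d_{jai}$ and $R_i^+$, while $Y_i-f_i^+=R_i^++\delta^{-1/2}\varepsilon_i$. By Jensen's inequality and the normal moment generating function, the conditional mean of $\Lambda_i-\Lambda_{i-1}$ is at most

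$$\sum_j\log\sum_aq_{jai}\exp(\delta\,d_{jai}^TR_i^+)\le\delta\,u_i^TR_i^++32p\rho^4\delta^2 .$$

The last step is Hoeffding's lemma, using $|d_{jai}^TR_i^+|\le8\rho^2$. Now $\Lambda_0=0$, and $32p\rho^4\delta^2M\le32p(\rho/\sigma)^4/M\le\alpha$. Summing over $i$ and using (A.5), we find

$$\mathbb E\Lambda_M\le\frac{\|R\|^2-\|R^+\|^2}{2c}+\alpha. \tag{A.6}$$

For a lower bound, keep only the term $a=\theta_j$ in each inner sum of $\Lambda_M$. For this value of $a$, the vector inside the projection in (3.4) equals $(I-E_j)A_i$. Its norm is at most $4\rho$, so the projection leaves it unchanged. It is also independent of $\varepsilon_i$. Consequently,

$$\begin{aligned}
\mathbb E\Lambda_M&\ge-\operatorname{Ent}(\theta)+\sum_j\Big\{\langle R^+,(I-E_j)A\rangle-\tfrac12\|(I-E_j)A\|^2\Big\}\\
&=-\operatorname{Ent}(\theta)+\langle R^+,NA\rangle-\tfrac12\langle A,NA\rangle .
\end{aligned}$$

Combining this with (A.6) and Lemma A.1 proves the lemma. □

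LEMMA A.4. *Let $g$ have weight 1 and error $A$, with $|A_i|\le2\rho$. The error $R$ of $\operatorname{Rescale}(g)$, measured in its new state, satisfies*

$$\|R\|^2\le\|A\|^2+\alpha\Phi(A)+\iota .$$

*Proof of Lemma A.4.* Define

$$UF(\theta,\varepsilon)=\mathbb E_{\varepsilon'}F\Big(\theta,\frac{\varepsilon+\sqrt\alpha\,\varepsilon'}{\sqrt{1+\alpha}}\Big),$$

where $\varepsilon'$ is an independent copy of $\varepsilon$. The operator $U$ is a contraction and commutes with each $E_j$. By the Hermite expansion, $\|UF\|^2\le\|F\|^2/(1+\alpha)$ whenever $F$ has mean zero in $\varepsilon$. Here both norms are those of the old state.

Let $\bar A$ be the average of $A$ over $(\theta,\varepsilon)$. The projection in (3.6) can only reduce the error. Before projection, the error is an average of $J$ conditionally independent terms. Each is bounded by $4\rho$ and has mean $UA-\bar A$ over the new seeds. The fluctuation around this mean contributes at most $\iota$.

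The mean is the orthogonal sum of $U(A^{[0]}-\bar A)$ and $U(A-A^{[0]})$. Passing to the new state multiplies squared norms by $1+\alpha$. Therefore

$$\|R\|^2\le\|A^{[0]}-\bar A\|^2+(1+\alpha)\|A-A^{[0]}\|^2+\iota\le\|A\|^2+\alpha\|A-A^{[0]}\|^2+\iota,$$

and (A.1) finishes the argument. □

## APPENDIX B: PROOF OF THEOREM 4.1

We begin with the effect of one epoch.

LEMMA B.1. *Under Assumptions 1 and 2, an epoch increases the squared norm of the error by at most*

$$\Delta=2\alpha(1+\alpha)H_*+\alpha^2 .$$

*Proof of Lemma B.1.* Let $V$ be the squared norm of the error of $f^0$. Let $R^t$ and $A^t$ be the errors of $\tilde f^{\,t}$ and $g^t$. Then

$$|R_i^t|\le2\rho,\qquad A^t=\widehat P(A^{t-1}+w_tR^t),\qquad |A_i^t|\le2\rho\omega_t,$$

so the boundedness conditions of Appendix A are met. Define

$$D_t=\|R^t\|^2-\|PR^t\|^2\ge0,\qquad \Gamma_t=\frac{2\langle R^t,NA^{t-1}\rangle}{Z_t}-\frac{\langle A^{t-1},NA^{t-1}\rangle}{Z_t^2}.$$

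By Lemma A.3, (A.4) and induction,

$$\|PR^t\|^2\le V+\sum_{s\le t}(2c_sH_*-c_s\Gamma_s-D_s)+T\iota. \tag{B.1}$$

By convexity of the squared norm and (A.4),

$$\frac{\|A^t\|^2}{\omega_t}\le\frac{\|A^{t-1}\|^2}{\omega_{t-1}}+w_t\|PR^t\|^2+\iota,$$

where the first term on the right is omitted when $t=1$. Sum over $t$, insert (B.1), and use $W_sc_s=\alpha(1+\alpha)w_s$. This gives

$$\|A^T\|^2+\alpha(1+\alpha)\sum_tw_t\Gamma_t+\sum_tW_tD_t\le V+2\alpha(1+\alpha)H_*+2T\iota. \tag{B.2}$$

We next bound $\Phi(A^T)$ by the two sums in (B.2). Lemma A.2 and (A.4) yield

$$\Phi(A^t)\le\Phi(A^{t-1})+2w_t\langle R^t,NA^{t-1}\rangle+\frac{2w_t^2}{\gamma}D_t+2p^2\iota .$$

Divide by $Z_t\ge\alpha$. Using (A.1) and $Z_{t-1}^{-1}-Z_t^{-1}\ge w_t/Z_t^2$, we obtain

$$\frac{\Phi(A^t)}{Z_t}-\frac{\Phi(A^{t-1})}{Z_{t-1}}\le w_t\Gamma_t+\frac{2w_t^2D_t}{\alpha\gamma}+\frac{2p^2\iota}{\alpha}.$$

Now $A^0=0$ and $Z_T=1+\alpha\le2$. Summing over $t$ and multiplying by $\alpha(1+\alpha)$ gives

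$$\alpha\Phi(A^T)\le\alpha(1+\alpha)\sum_tw_t\Gamma_t+\sum_t\frac{4w_t^2}{\gamma}D_t+4Tp^2\iota. \tag{B.3}$$

Since $W_t=(T+1-t)(T+2-t)/\{T(T+1)\}$, we have $w_t^2\le4W_t/T^2$. Also $\gamma T^2=16$. Thus $4w_t^2/\gamma\le W_t$, and (B.2) and (B.3) imply

$$\|A^T\|^2+\alpha\Phi(A^T)\le V+2\alpha(1+\alpha)H_*+6Tp^2\iota .$$

Lemma A.4 and (A.3) now give the claim. □

*Proof of Theorem 4.1.* Suppose first that Assumption 2 holds. Then $\mathbb E\beta_j^2\le2\operatorname{Var}(\beta_j)$, so $\operatorname{Var}(\theta_j)\le3\operatorname{Var}(\beta_j)$ in every state. Since $(1+\alpha)^h\ge2$, the error of the initial rule has squared norm at most $3v\sigma^{-2}2^{-L}\le3H$.

The squared norm of an error is a sum of nonnegative terms, one for each component. By Lemma B.1, the terms deleted during the whole scheme add up to at most $3H+K\Delta$.

At each deletion, the factors $\delta$ attached to the deleted components add up to $\sigma^{-2}/(h+1)$. By Jensen's inequality, the risk $\mathbb E|\bar f(Y)-X\theta|^2$ of the corresponding candidate is at most $(h+1)\sigma^2$ times the amount deleted. In (3.8) we have $\widehat\mu-X\beta=\bar f(Y)-X\theta$. Averaging over the $h^2L$ candidates gives

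$$\begin{aligned}
\mathbb E|\widehat\mu-X\beta|^2&\le\frac{(h+1)\sigma^2}{h^2L}(3H+K\Delta)\\
&\le\sigma^2\Big\{6\alpha H+(1+\alpha)^2\frac\Delta\alpha\Big\}\le\sigma^2\{2\operatorname{Ent}(\beta)+C\alpha H\}.
\end{aligned} \tag{B.4}$$

Now drop Assumption 2. Let $\mathcal J$ be the set of indices $j$ for which no value of $\beta_j$ has probability at least $1/2$. Each such coefficient has entropy at least $\log2>1/2$. On the span of the columns indexed by $\mathcal J$, estimate $X\beta$ by the projection of $y$. The risk of this part is at most

$$\sigma^2|\mathcal J|\le2\sigma^2\sum_{j\in\mathcal J}\operatorname{Ent}(\beta_j).$$

On the orthogonal complement we have a model of the form (1.1) in the remaining coefficients. After each is translated by its most likely value, Assumption 2 holds. Neither $v$ nor $Q$ has increased. Apply (B.4) to this model with the same $H$. The total risk is at most $(2+C\alpha)\sigma^2H$, and the choice $h=\lceil C/\eta\rceil$ proves (4.1).

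It remains to count operations. Let one evaluation of a rule return all of its components. The support of $\theta_j$ has at most $|\mathcal A_j|^{B+1}$ points. A correction therefore makes at most $2+\sum_j|\mathcal A_j|^{2B+2}$ evaluations of earlier rules, while smoothing and rescaling make at most $2J$. These numbers, the length $M$, and all other work within one operation are bounded by $Q^{CB}$.

The operations are nested to depth at most $CB$, so the total cost is at most $Q^{CB^2}$. Since $B\le960h^6L^2$, the stated bound follows. □

## APPENDIX C: PROOFS OF PROPOSITION 4.1 AND COROLLARY 4.1

*Proof of Proposition 4.1.* The posterior factorizes over coordinates. Given $\beta_j=\pm1$ and $\kappa\le1/2$, the posterior odds in favor of $\beta_j\ne0$ are at most

$$2\kappa\exp\Big(\frac{b^2}{2\sigma^2}+\frac{b|\varepsilon_j|}{\sigma}\Big)=2\kappa^{1-c/2}\exp\big(|\varepsilon_j|\sqrt{c\log(1/\kappa)}\big).$$

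This tends to zero in probability, and hence so does the posterior mean of $\beta_j$. The Bayes risk is therefore at least $(1-o(1))p\kappa b^2$. The zero estimator has risk $p\kappa b^2$. Finally, $\operatorname{Ent}(\beta)=(1+o(1))p\kappa\log(1/\kappa)$, which gives the result. □

*Proof of Corollary 4.1.* Write a slab draw as $\sigma\lambda^{-1/2}g$, with $g$ standard normal. Let $g^\circ=0$ if $|g|>2w^5$. Otherwise, let $g^\circ$ be $g$ rounded toward zero to a multiple of $w^{-5}/2$. Then $g^\circ$ takes at most $9w^{10}$ values, the difference $g-g^\circ$ is symmetric, and $\mathbb E(g-g^\circ)^2\le w^{-10}$.

Let $\beta^\circ$ be the rounded coefficient vector, and put $\mu=X\beta$ and $\mu^\circ=X\beta^\circ$. We have

$$\mathbb E|\mu-\mu^\circ|^2\le\sigma^2kb^2w^{-10}\le\sigma^2w^{-8},$$

$$\operatorname{Ent}(\beta^\circ)\le H:=k\log(ep/k)+k\log(9w^{10}).$$

Given $\beta$, the normal laws with means $\mu$ and $\mu^\circ$ and covariance $\sigma^2I$ are within total variation distance $|\mu-\mu^\circ|/\sigma$. We can therefore couple $y$ with a response $y^\circ$ from the rounded model so that $\mathbb P(y\ne y^\circ)\le w^{-4}$.

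Apply to $y$ the estimator of Theorem 4.1 for the rounded prior, and project the result onto the ball of radius $\sigma w^2$. We split the risk over three events.

On $\{y=y^\circ,\ |\mu|\le\sigma w^2\}$, the contribution is at most

$$\sigma^2\big(\sqrt{(2+\eta)H}+w^{-4}\big)^2\le(2+2\eta)\sigma^2H.$$

On $\{y\ne y^\circ,\ |\mu|\le\sigma w^2\}$, the loss is at most $4\sigma^2w^4$, so the contribution is at most $4\sigma^2$.

On $\{|\mu|>\sigma w^2\}$, the loss is at most $4|\mu|^4/(\sigma^2w^4)$. Since $\mathbb E|\mu|^4\le3\sigma^4b^4\,\mathbb E|S|^2\le6\sigma^4w^4$, the contribution is at most $24\sigma^2$.

Replacing $\eta$ by $\eta/2$ gives the risk bound. The cost bound follows from $L\le C\log(2+b)$ and $Q\le(npw)^C$. □

## APPENDIX D: PROOF OF THEOREM 4.2

To test covariate $j$, we add noise to $y$ and try to remove it using $X_{-j}$. If $\beta_j=0$, Theorem 4.1 removes a fixed fraction of that noise. If $\beta_j^2\nu_j$ is large, no method can do so.

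Two tools turn the risk bound into a statement that holds with high probability. The first is the reverse hypercontractive inequality of Borell [4]. If $\varepsilon$ and $\tilde\varepsilon$ are jointly normal standard vectors with cross-covariance $tI$, where $0\le t\le1/2$, then nonnegative functions $\phi$ and $\psi$ satisfy

$$\mathbb E\,\phi(\tilde\varepsilon)\psi(\varepsilon)\ge\big(\mathbb E\phi^{1/2}\big)^2\big(\mathbb E\psi^{1/2}\big)^2. \tag{D.1}$$

The second is an elementary bound.

LEMMA D.1. *For integers $d,\ell\ge1$, we have $\big|\prod_{i=1}^d(1-\ell/i^2)\big|\le\pi^{-1}e^{5\ell/d}$.*

*Proof of Lemma D.1.* If $\ell\le d^2/2$, Euler's product for the sine shows that the left-hand side equals

$$\frac{|\sin(\pi\sqrt\ell)|}{\pi\sqrt\ell}\prod_{i>d}(1-\ell/i^2)^{-1}\le\pi^{-1}e^{2\ell/d}.$$

Otherwise it is at most $\prod_{i\ge1}(1+\ell/i^2)=\sinh(\pi\sqrt\ell)/(\pi\sqrt\ell)$, and $\pi\sqrt\ell\le5\ell/d$. □

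*Proof of Theorem 4.2.* We first describe the procedure. Put

$$u=\eta/18,\qquad s=4\sigma/u,\qquad s_1^2=s^2-\sigma^2,\qquad \delta_0=1/(5Q_0^2).$$

Fix $j$. In this proof, $\xi$ is a block for $\beta_{-j}$ as in (3.1), with $B=1$ and $\alpha=\eta/48$. We take $\gamma=\alpha^2/15$ accordingly.

Let $\widehat\mu$ be the estimator of Theorem 4.1 for the design $X_{-j}$, the law of $\beta_{-j}+\xi$, the noise level $s$ and the tolerance $\eta/4$. By Lemma A.1, for every value of $X_{-j}$ its risk is at most

$$(2+\eta/4)(1+\eta/12)s^2H\le(2+\eta/2)s^2H\le(1-3u)s^2n. \tag{D.2}$$

Further define

$$r=\lceil\log(2u^{-2}\delta_0^{-3/2})\rceil,\qquad d=\lceil10r/\gamma\rceil,\qquad g_0=\tfrac12u^2\delta_0(1+2p)^{-rd}.$$

A *shift* is a vector $e$, indexed by $l\ne j$, with $e_l\in\mathcal A_l-\mathcal A_l$ and at most $rd$ nonzero entries. A *trial* with shift $e$ draws a new block $\xi$, a new standard normal vector $\zeta$ and new randomness for $\widehat\mu$. It forms

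$$y'=y+X_{-j}(e+\xi),\qquad z=y'+s_1\zeta,$$

and it *passes* if

$$|y'-\widehat\mu(z)|\le(1-u/2)s\sqrt n. \tag{D.3}$$

Run $\lceil g_0^{-1}\log(1/\delta_0)\rceil$ trials for each shift. Put $j$ in $\widehat S$ if none of them passes. The total number of trials is at most $\exp(C_\eta\log^3Q_0)$.

*The case $\beta_j=0$.* Condition on $X$ and on $\beta_j=0$. For $b$ in the support of $\beta_{-j}$, let $G(b,\varepsilon)$ be the probability, over the randomness of one trial, that

$$\big|\widehat\mu\big(X_{-j}(b+\xi)+\sigma\varepsilon+s_1\zeta\big)-X_{-j}(b+\xi)\big|^2\le(1-2u)s^2n. \tag{D.4}$$

Let $\bar G(\varepsilon)$ be its average over $b$ drawn from the prior. By (D.2) and Markov's inequality, $\mathbb E\bar G\ge u$.

We can write $\bar G(\varepsilon)=\mathbb E\{\phi(\tilde\varepsilon)\mid\varepsilon\}$, where $0\le\phi\le1$ and $\tilde\varepsilon=(\sigma\varepsilon+s_1\zeta)/s$. Apply (D.1) with $\psi$ the indicator of $\mathcal E=\{\bar G\le u^2\delta_0\}$. This gives $u^2\delta_0\mathbb P(\mathcal E)\ge u^2\mathbb P(\mathcal E)^2$, so $\mathbb P(\mathcal E)\le\delta_0$.

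Fix $\varepsilon\notin\mathcal E$. The function $G(\cdot,\varepsilon)$ has the form $PF$ with $0\le F\le1$. Let

$$q(\ell)=\prod_{i=1}^d(1-\ell/i^2)^r.$$

Then $q(0)=1$. For $\ell\ge1$, Lemma D.1 gives $|q(\ell)|\le\pi^{-r}e^{\gamma\ell/2}\le\pi^{-r}(1+\gamma)^\ell$. Hence (A.2) implies

$$\mathbb E_{\beta_{-j}}\{q(N)G-\bar G\}^2\le\pi^{-2r}\le u^4\delta_0^3/4 .$$

By Chebyshev's inequality, $q(N)G(\beta_{-j},\varepsilon)\ge u^2\delta_0/2$ with probability at least $1-\delta_0$.

Each application of $N$ changes at most one coordinate and has coefficients of total absolute value at most $2p$. Therefore $q(N)G(\beta_{-j},\varepsilon)$ is a linear combination of values $G(\beta_{-j}+e,\varepsilon)$ over shifts $e$, with coefficients of total absolute value at most $(1+2p)^{rd}$. It follows that $G(\beta_{-j}+e,\varepsilon)\ge g_0$ for some shift $e$.

With probability at least $1-\delta_0$, one of the trials for that shift satisfies (D.4). If also $|\varepsilon|\le2\sqrt n$, then

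$$|y'-\widehat\mu(z)|\le(1-u)s\sqrt n+2\sigma\sqrt n=(1-u/2)s\sqrt n,$$

and the trial passes. Apart from the event $|\varepsilon|>2\sqrt n$, the probability of selecting $j$ is thus at most $3\delta_0$.

*The case $\beta_j^2\nu_j\ge64u^{-3}\sigma^2$.* Consider one trial. Condition on $\beta$, $X_{-j}$, $\xi$ and the randomness of $\widehat\mu$. Then $y'$ is normal with covariance $\sigma_1^2I$, where

$$\sigma_1^2=\sigma^2+\beta_j^2\nu_j\ge4s^2/u.$$

Condition further on $z$. Now $\widehat\mu(z)$ is fixed, and $y'$ is normal with covariance $\sigma_2^2I$, where

$$\sigma_2^2=\frac{s_1^2}{1+s_1^2/\sigma_1^2}\ge s^2(1-u^2/16)(1-u/4)\ge s^2(1-u/2).$$

By Anderson's inequality [1], a ball of given radius has the largest normal probability when it is centered at the mean. The probability of (D.3) is therefore at most

$$\mathbb P\{\chi_n^2\le(1-u/2)n\}\le\exp(-nu^2/16).$$

When $n\ge C_\eta\log^3Q_0$, a union bound shows that some trial passes with probability at most $\delta_0$.

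*Conclusion.* The probability that $|\varepsilon|>2\sqrt n$ or $\max_j|x_j|>2\sqrt n$ is at most $(p+1)e^{-n/2}\le p\delta_0$. Summing over $j$, we find that (4.2) and these norm bounds hold together with probability at least $1-5p\delta_0\ge1-1/Q_0$.

Let the procedure stop at once if $\max_j|x_j|>2\sqrt n$. Otherwise, every call to Theorem 4.1 has $Q\le Q_0^C$ and $L\le C\log Q_0$. The total cost is then at most $\exp(C_\eta\log^5Q_0)$, as claimed. □

## REFERENCES

[1] Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society* **6** 170-176.

[2] Artstein, S., Ball, K. M., Barthe, F. and Naor, A. (2004). Solution of Shannon's problem on the monotonicity of entropy. *Journal of the American Mathematical Society* **17** 975-982.

[3] Bandeira, A. S., El Alaoui, A., Hopkins, S. B., Schramm, T., Wein, A. S. and Zadik, I. (2022). The Franz-Parisi criterion and computational trade-offs in high dimensional statistics. *Advances in Neural Information Processing Systems* **35**.

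[4] Borell, C. (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift* **180** 225-234.

[5] Candès, E. J. and Plan, Y. (2009). Near-ideal model selection by $l_1$ minimization. *The Annals of Statistics* **37** 2145-2177.

[6] Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

[7] Chandrasekaran, G., Meka, R. and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. *arXiv:2511.06211*.

[8] Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli* **7** 343-350.

[9] Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. *Journal of the Royal Statistical Society: Series B* **54** 41-81.

[10] Donoho, D. L. and Tanner, J. (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. *Journal of the American Mathematical Society* **22** 1-53.

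[11] Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *The Annals of Statistics* **9** 586-596.

[12] Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory* **51** 1261-1282.

[13] Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. *arXiv:2106.09207*.

[14] Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *arXiv:2402.15409*.

[15] Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. *arXiv:2609.08873*.

[16] Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. *Journal of the American Statistical Association* **120** 135-146.

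[17] Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. *Combinatorica* **10** 349-365.

[18] Nesterov, Y. (1983). A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady* **27** 372-376.

[19] Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $l_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* **55** 2183-2202.

[20] Yen, T.-J. (2011). A majorization-minimization approach to variable selection using spike and slab priors (with supplementary material). *The Annals of Statistics* **39** 1748-1775.

[21] Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *arXiv:1402.1918*.
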